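\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Ensemble Collapse For TEKI]{A Short Proof Of Ensemble Collapse For\\
Tikhonov Ensemble Kalman Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tikhonov ensemble Kalman inversion solves regularized inverse problems by
evolving a system of interacting particles. Chada, Stuart and Tong showed that,
in continuous time, the particles collapse onto one another even if the forward
map is nonlinear: their covariance obeys an explicit bound of order $1/t$ in
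operator norm. We give a short proof of this theorem, with the same constants.
The idea is to write one fixed vector as a combination of the moving particles,
and to note that the coefficients must grow. No differential equation for the
covariance, its inverse or its eigenvalues is needed. The same argument bounds
every eigenvalue, gives collapse in the Cameron--Martin norm uniformly over
initial ensembles, and recovers the convergence theorem for linear problems.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In an inverse problem one seeks an unknown $u$ in a Hilbert space $X$, given data
\[
y=G(u)+\eta
\]
in a second Hilbert space $Y$; here $G$ is the forward map and $\eta$ is noise
with covariance $\Gamma$. Ensemble Kalman inversion (EKI) \cite{ILS13} treats
such problems by moving $J$ particles under Kalman-type updates, which use values
of $G$ but not its derivatives. Chada, Stuart and Tong \cite{CST20} built a
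Tikhonov penalty, with prior covariance $C_0$, into these updates, and called the
resulting method TEKI. Their main theorem \cite[Theorem 3.5]{CST20} concerns its
continuous time limit. It states that, for nonlinear as well as linear $G$, the
empirical covariance $C(t)$ of the particles satisfies
\begin{equation}
\label{eq:main}
\|C(t)\|_X\leq\frac{1}{\|C(0)\|_X^{-1}+2\lambda_m t}
\end{equation}
as long as the solution exists. The constant $\lambda_m>0$, defined in
\eqref{eq:lambda} below, measures the coercivity of the penalty.

The proof in \cite{CST20} derives a Riccati-type equation for $C(t)$, estimates
the associated quadratic form, differentiates along a leading eigenvector, and
integrates the resulting nonlinear differential inequality. The eigenvector
technique has since been used for lower bounds too; see \cite[Lemma 4.4]{W22} and
\cite[Lemma A.6]{HLS23}. The shortest earlier proof of nonlinear collapse that we
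know is due to Weissmann \cite[Lemma 4.3]{W22}; see also \cite[Lemma 3.1]{HW23}.
It differentiates the trace and, in finite dimensions, gives
\begin{equation}
\label{eq:trace}
\tr C(t)\leq\frac{1}{(\tr C(0))^{-1}+2\sigma t/J},
\end{equation}
where $\sigma\leq\lambda_m$ is the least eigenvalue of $C_0^{-1}$. As a bound on
the operator norm this loses a factor $J$ at large times, so it does not yield
\eqref{eq:main}. Matrix bounds for a discrete variant with covariance inflation
appear in \cite[Theorem 3.2]{CT22}. For linear $G$ the dynamics can be solved
explicitly \cite{SS17,BW23}, and $C(t)^{-1}$, when it exists, is an affine
function of $t$; see for example \cite[Lemma 3.3]{W26}.

Our approach is to leave the covariance alone and work with coefficient vectors
in $\bbR^J$. Its ingredients are not new. Schillings and Stuart \cite{SS17}
analyzed linear EKI through the Gram matrix of the centred particles, and through
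the $J\times J$ matrix relating these particles to their initial values.
Differential equations for ensemble weights underlie the filters of
\cite{AIKR14}. The conservation of the pairing between a linear equation and its
adjoint is classical. What we add is the observation that, along the adjoint
equation, the Tikhonov part of the Gram form is \emph{constant in time}, whatever
$G$ may be. The contributions of the paper are these:

\begin{itemize}
\item We prove \eqref{eq:main}, from the definition of the flow, by solving one
linear ordinary differential equation (ODE) in $\bbR^J$ and integrating a
constant. The forward map need only be continuous.
\item We read off from the same argument a bound for each eigenvalue of $C(t)$,
which contains both \eqref{eq:main} and \eqref{eq:trace}, and a bound on the
spread in the Cameron--Martin norm which depends only on $J$ and $t$.
\item We use the same ODE to reprove the long-time convergence theorem
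\cite[Theorem 3.13]{CST20} for linear $G$, allowing $X$ and $Y$ to be infinite
dimensional.
\end{itemize}

Section \ref{sec:TEKI} defines the flow. Section \ref{sec:analysis} proves the
collapse theorem and then draws the further consequences. Section \ref{sec:CON}
contains closing comments.

\section{The TEKI Flow}
\label{sec:TEKI}

This section fixes the setting, which is that of \cite[Section 3]{CST20}. Let
$X,Y$ be real separable Hilbert spaces, and let $C_0$ be a self-adjoint, strictly
positive, trace-class operator on $X$, into which the regularization parameter has
been absorbed. The Cameron--Martin space $K$ is the domain of $C_0^{-1/2}$, with
$\langle v,w\rangle_K=\langle C_0^{-1/2}v,C_0^{-1/2}w\rangle_X$. The Euclidean
inner product and norm on $\bbR^J$ are written $a\cdot b$ and $|a|$.

\begin{assumption}
\label{aspt:g}
The weighted residual $g(u):=\Gamma^{-1/2}(G(u)-y)$ is a continuous map from $K$
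to $Y$. The initial particles $u^{(1)}(0),\dots,u^{(J)}(0)$ belong to $K$, and
their linear span $\calA$ is not $\{0\}$.
\end{assumption}

This assumption is in force throughout; in \cite{CST20} the residual is
continuously differentiable. Introduce the mean and the centred quantities
\[
\bar u=\frac1J\sum_{k=1}^J u^{(k)},\qquad
d^{(j)}=u^{(j)}-\bar u,\qquad
p^{(j)}=g(u^{(j)})-\frac1J\sum_{k=1}^J g(u^{(k)}).
\]
The TEKI flow \cite[equation (3.6)]{CST20} is the system
\begin{equation}
\label{eq:flow}
\frac{du^{(j)}}{dt}=-\frac1J\sum_{k=1}^J
\Bigl(\langle g(u^{(j)}),p^{(k)}\rangle_Y+\langle u^{(j)},d^{(k)}\rangle_K\Bigr)d^{(k)},
\qquad j=1,\dots,J.
\end{equation}
Its right-hand side is a continuous vector field on the finite dimensional space
$\calA^J$. As in \cite{CST20}, a solution means one in $C^1([0,T);\calA^J)$, where
$0<T\leq\infty$. Since $\calA$ is finite dimensional,
\begin{equation}
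\label{eq:lambda}
\lambda_m:=\min\bigl\{\|v\|_K^2:\ v\in\calA,\ \|v\|_X=1\bigr\}>0.
\end{equation}

The empirical covariance is $C=\frac1J\sum_j d^{(j)}\otimes d^{(j)}$. It vanishes
on $\calA^\perp$, so its operator norm $\|C\|_X$ is the same on $X$ as on
$(\calA,\|\cdot\|_X)$. It factorizes as $C=SS^*$, where $S:\bbR^J\to X$ forms
linear combinations of the centred particles. Thus
\begin{equation}
\label{eq:S}
Sa:=\frac{1}{\sqrt J}\sum_{j=1}^J a_jd^{(j)}\in\calA,
\qquad \|C\|_X=\max_{|a|=1}\|Sa\|_X^2 .
\end{equation}

\section{Analysis Through Ensemble Coefficients}
\label{sec:analysis}

Subsection \ref{ssec:collapse} contains the collapse theorem, Theorem
\ref{thm:collapse}, and the whole of its proof. Subsection \ref{ssec:further}
collects refinements which come from the same argument. Subsection
\ref{ssec:linear} treats convergence for linear forward maps.

\subsection{Proof Of Ensemble Collapse}
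\label{ssec:collapse}

We hold a vector $v$ fixed and follow its coefficients with respect to the centred
particles. The penalty forces these coefficients to grow, and so the centred
particles have to shrink.

\begin{thm}[Chada, Stuart and Tong]
\label{thm:collapse}
Every solution of \eqref{eq:flow} on $[0,T)$ satisfies
\[
\|C(t)\|_X\leq\frac{1}{\|C(0)\|_X^{-1}+2\lambda_m t},\qquad 0\leq t<T,
\]
where the right-hand side is read as $0$ if $C(0)=0$.
\end{thm}

\begin{proof}
Subtracting from \eqref{eq:flow} its average over $j$ gives
$\dot d^{(j)}=-\sum_k M_{jk}d^{(k)}$, with the symmetric matrix
$M_{jk}=\frac1J\bigl(\langle p^{(j)},p^{(k)}\rangle_Y
+\langle d^{(j)},d^{(k)}\rangle_K\bigr)$. Hence
\begin{equation}
\label{eq:gram}
\dot S=-SM,\qquad
a\cdot Ma=\frac1J\Bigl\|\sum_{j=1}^J a_jp^{(j)}\Bigr\|_Y^2+\|Sa\|_K^2
\quad\text{for } a\in\bbR^J.
\end{equation}
Fix $t<T$ and $b\in\bbR^J$. As $M$ is continuous, the linear ODE
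\begin{equation}
\label{eq:adjoint}
\dot a(s)=M(s)a(s)
\end{equation}
has a unique solution on $[0,t]$ with $a(t)=b$. Then
$\frac{d}{ds}(Sa)=-SMa+SMa=0$, so the vector $v:=S(s)a(s)\in\calA$ does not depend
on $s$. By \eqref{eq:gram}, $\frac{d}{ds}|a|^2=2\,a\cdot Ma\geq2\|v\|_K^2$.
Therefore
\begin{equation}
\label{eq:key}
v=S(t)b=S(0)a(0),\qquad |b|^2\geq|a(0)|^2+2t\|v\|_K^2 .
\end{equation}
If $C(0)=0$ then $S(0)=0$, and \eqref{eq:key} shows that $S(t)=0$. Otherwise
$|a(0)|^2\geq\|C(0)\|_X^{-1}\|v\|_X^2$ by \eqref{eq:S}, and
$\|v\|_K^2\geq\lambda_m\|v\|_X^2$ by \eqref{eq:lambda}, so that
\[
|b|^2\geq\bigl(\|C(0)\|_X^{-1}+2\lambda_m t\bigr)\|S(t)b\|_X^2 .
\]
Maximizing over $|b|=1$ and using \eqref{eq:S} completes the proof.
\end{proof}

\begin{remark}
Avoiding the leading eigenvector removes a real difficulty. Take $X=\bbR^2$,
$G=0$, $C_0^{-1}=\operatorname{diag}(2,1)$ and the four particles $(\pm\sqrt2,0)$,
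$(0,\pm1)$. The solution is $(\pm x,0)$, $(0,\pm z)$ with $\dot x=-x^3$ and
$\dot z=-z^3/2$, whence
\[
C(t)=\operatorname{diag}\Bigl(\frac1{1+4t},\frac1{2+2t}\Bigr).
\]
At $t=1/2$ the leading eigenvector jumps and $\|C(t)\|_X$ has a corner. The proof
in \cite{CST20} differentiates both objects, so it needs a supplementary argument
at such times, for instance with one-sided derivatives. Eigenvalue crossings play
no role in the proof above.
\end{remark}

\begin{remark}
For $v$ in the range of $S$, the least value of $|a|^2$ subject to $Sa=v$ is
$\langle v,C^{+}v\rangle_X$, where $C^+$ is the pseudo-inverse. So \eqref{eq:key}
expresses a principle familiar from the information form of the Kalman filter:
observations add precision. To argue with $C^+$ directly one would first derive
the equation for $C$, and then show that the range of $C$ neither moves nor loses
dimension, so that $C^+$ may be differentiated. Working with \eqref{eq:adjoint}
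requires none of these steps.
\end{remark}

\subsection{Further Bounds On The Ensemble}
\label{ssec:further}

Other choices of $b$ in \eqref{eq:key} give more information. Let $\calB$ be the
span of $d^{(1)}(0),\dots,d^{(J)}(0)$, let $r\leq J-1$ be its dimension, and let
$\mu_1(t)\geq\dots\geq\mu_J(t)$ be the eigenvalues of the matrix $S(t)^*S(t)$. The
nonzero $\mu_i(t)$ are the nonzero eigenvalues of $C(t)$.

\begin{cor}
\label{cor:more}
For every solution of \eqref{eq:flow} and every $0<t<T$:
\begin{enumerate}
\item[(i)] the vectors $d^{(j)}(t)$ span $\calB$, and
$u^{(j)}(t)\in\bar u(0)+\calB$ for all $j$;
\item[(ii)] $\mu_i(t)\leq\bigl(\mu_i(0)^{-1}+2\lambda_m t\bigr)^{-1}$ for
$1\leq i\leq r$;
\item[(iii)] $\|u^{(j)}(t)-\bar u(t)\|_K^2\leq(J-1)/(2t)$ for all $j$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) The map $b\mapsto a(0)$ defined by \eqref{eq:adjoint} is a linear bijection,
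so $S(t)$ and $S(0)$ have the same range by \eqref{eq:key}. The velocities in
\eqref{eq:flow} thus lie in $\calB$, and each particle starts in $\bar u(0)+\calB$.

(ii) Take orthonormal eigenbases of $S(t)^*S(t)$ and $S(0)^*S(0)$, ordered as
above. In the span of the first $i$ vectors at time $t$ there is a unit vector $b$
for which $a(0)$ is orthogonal to the first $i-1$ vectors at time $0$, because
these are $i-1$ linear conditions. Then
$\mu_i(t)\leq\|v\|_X^2\leq\mu_i(0)|a(0)|^2$, and \eqref{eq:key} gives
$1\geq(\mu_i(0)^{-1}+2\lambda_m t)\mu_i(t)$.

(iii) Take $b_k=\delta_{jk}-1/J$ in \eqref{eq:key}. Then $|b|^2=(J-1)/J$ and,
since the $d^{(k)}$ sum to zero, $v=d^{(j)}(t)/\sqrt J$.
\end{proof}

\begin{remark}
Suppose $r\geq1$. By (i), $C(t)$ has rank $r$. Summing (ii), and using the
concavity of $x\mapsto x/(1+2\lambda_m tx)$, gives
$\tr C(t)\leq\bigl((\tr C(0))^{-1}+2\lambda_m t/r\bigr)^{-1}$, which implies
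\eqref{eq:trace}. Part (iii) sharpens the bound $\lambda_MJ/(2\lambda_m t)$ of
\cite[equation (3.15)]{CST20}, in which $\lambda_M$ is the maximum corresponding to
\eqref{eq:lambda}, by removing its dependence on the initial ensemble.
\end{remark}

\subsection{Convergence In The Linear Setting}
\label{ssec:linear}

Suppose now that $G(u)=Au$ is linear. We assume $\calB\neq\{0\}$, since otherwise
the particles do not move. Let $u^\star$ be the unique minimizer of
\[
\calI(u)=\tfrac12\|g(u)\|_Y^2+\tfrac12\|u\|_K^2
\]
over $\bar u(0)+\calB$. Equip $\calB$ with the inner product
\[
\langle v,w\rangle_Z=\langle\Gamma^{-1/2}Av,\Gamma^{-1/2}Aw\rangle_Y
+\langle v,w\rangle_K ,
\]
and define
\[
m_0:=\min_{w\in\calB,\ \|w\|_Z=1}\ \frac1J\sum_{k=1}^J\langle w,d^{(k)}(0)\rangle_Z^2 .
\]
This constant is positive because the $d^{(k)}(0)$ span $\calB$. As in
\cite{SS17,CST20}, convergence comes from a lower bound on the covariance. We
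obtain that bound by running \eqref{eq:adjoint} forwards in time.

\begin{thm}
\label{thm:linear}
In this setting \eqref{eq:flow} has a unique solution on $[0,\infty)$, and for
all $j$ and $t\geq0$,
\[
\|u^{(j)}(t)-u^\star\|_Z^2\leq\frac{1}{1+2m_0t}\,\|u^{(j)}(0)-u^\star\|_Z^2 .
\]
\end{thm}

\begin{proof}
The vector field is polynomial on $\calA^J$, so there is a unique maximal
solution. By Corollary \ref{cor:more}(i), $e:=u^{(j)}-u^\star$ and all the
$d^{(k)}$ remain in $\calB$. Let $S^\sharp$ be the adjoint of
$S:\bbR^J\to(\calB,\langle\cdot,\cdot\rangle_Z)$. Since
$p^{(k)}=\Gamma^{-1/2}Ad^{(k)}$, stationarity of $\calI$ at $u^\star$ in the
direction $d^{(k)}$ reads
\[
\langle g(u^\star),p^{(k)}\rangle_Y+\langle u^\star,d^{(k)}\rangle_K=0 .
\]
Subtracting this from the bracket in \eqref{eq:flow} gives
$\dot e=-\frac1J\sum_k\langle e,d^{(k)}\rangle_Z\,d^{(k)}=-SS^\sharp e$. Hence
\begin{equation}
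\label{eq:energy}
\frac{d}{dt}\Bigl((m_0^{-1}+2t)\|e\|_Z^2\Bigr)
=2\|e\|_Z^2-2(m_0^{-1}+2t)|S^\sharp e|^2 .
\end{equation}

Fix $t$ and put $v=e(t)$. The self-adjoint operator $W=S(0)S(0)^\sharp$ on
$(\calB,\langle\cdot,\cdot\rangle_Z)$ has least eigenvalue $m_0$. So
$a(0):=S(0)^\sharp W^{-1}v$ satisfies $S(0)a(0)=v$ and
$|a(0)|^2=\langle v,W^{-1}v\rangle_Z\leq m_0^{-1}\|v\|_Z^2$. Solve
\eqref{eq:adjoint} from this initial value. As before $S(s)a(s)=v$ for all $s$,
and \eqref{eq:gram} now says that $a\cdot Ma=\|v\|_Z^2$. Thus
$|a(t)|^2\leq(m_0^{-1}+2t)\|v\|_Z^2$, and by the Cauchy--Schwarz inequality
\[
\|v\|_Z^4=\bigl(a(t)\cdot S(t)^\sharp v\bigr)^2
\leq(m_0^{-1}+2t)\,\|v\|_Z^2\,|S(t)^\sharp v|^2 .
\]
The right-hand side of \eqref{eq:energy} is therefore nonpositive, which proves
the estimate on the maximal interval of existence. In particular the solution
stays bounded in $\calA^J$, so that interval is $[0,\infty)$.
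\end{proof}

\begin{remark}
For finite dimensional $X$ and $Y$ this is \cite[Theorem 3.13]{CST20}. In the
notation of that paper $u^\star=u_0^\perp+u^\dagger_{\calB}$ and
$\langle v,w\rangle_Z=\langle\Omega_{\calB}v,w\rangle_X$, and the substitution
$u=\Omega_{\calB}^{1/2}w$ identifies the two definitions of $m_0$. The statement
in the arXiv version has $m_0$ in place of $1$ in the numerator. This is a
misprint, as the proof there ends with the estimate given here. The printed form
follows from ours when $m_0\geq1$, and fails at $t=0$ when $m_0<1$.
\end{remark}

\section{Conclusions}
\label{sec:CON}

Collapse of the TEKI ensemble follows from the two relations in \eqref{eq:gram}:
the centred particles solve a linear equation, and the matrix of that equation
dominates their Gram matrix in $K$. The adjoint equation turns these relations
into \eqref{eq:key}, from which the theorem of Chada, Stuart and Tong and its
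refinements are read off. Two directions are not addressed by this argument.

\begin{itemize}
\item For nonlinear $G$ we control the spread but not the mean, so the bounds
hold, as in \cite{CST20}, on the interval of existence. Global existence and
convergence are studied under further assumptions in \cite{W22}; it may be worth
revisiting those results with Corollary \ref{cor:more} in hand.
\item With randomly perturbed observations the centred particles solve a
stochastic equation, and prescribing $a$ at the final time is no longer an adapted
operation. It would be useful to find a counterpart of \eqref{eq:key} in that
setting.
\end{itemize}

\begin{thebibliography}{10}

\bibitem{AIKR14}
J.~Amezcua, K.~Ide, E.~Kalnay and S.~Reich.
Ensemble transform Kalman--Bucy filters.
\emph{Q. J. R. Meteorol. Soc.}, 140, 2014. arXiv:1103.2235.

\bibitem{BW23}
L.~Bungert and P.~Wacker.
Complete deterministic dynamics and spectral decomposition of the linear ensemble
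Kalman inversion.
\emph{SIAM/ASA J. Uncertain. Quantif.}, 11, 2023. arXiv:2104.13281.

\bibitem{CST20}
N.~K. Chada, A.~M. Stuart and X.~T. Tong.
Tikhonov regularization within ensemble Kalman inversion.
\emph{SIAM J. Numer. Anal.}, 58, 2020. arXiv:1901.10382.
(Results in this and the other references are numbered as in the arXiv versions.)

\bibitem{CT22}
N.~K. Chada and X.~T. Tong.
Convergence acceleration of ensemble Kalman inversion in nonlinear settings.
\emph{Math. Comp.}, 91, 2022. arXiv:1911.02424.

\bibitem{HLS23}
M.~Hanu, J.~Latz and C.~Schillings.
Subsampling in ensemble Kalman inversion. arXiv:2302.11323, 2023.

\bibitem{HW23}
M.~Hanu and S.~Weissmann.
On the ensemble Kalman inversion under inequality constraints.
arXiv:2312.13804, 2023.

\bibitem{ILS13}
M.~A. Iglesias, K.~J.~H. Law and A.~M. Stuart.
Ensemble Kalman methods for inverse problems.
\emph{Inverse Problems}, 29:045001, 2013.

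\bibitem{SS17}
C.~Schillings and A.~M. Stuart.
Analysis of the ensemble Kalman filter for inverse problems.
\emph{SIAM J. Numer. Anal.}, 55, 2017. arXiv:1602.02020.

\bibitem{W22}
S.~Weissmann.
Gradient flow structure and convergence analysis of the ensemble Kalman inversion
for nonlinear forward models.
\emph{Inverse Problems}, 38, 2022. arXiv:2203.17117.

\bibitem{W26}
S.~Weissmann.
Ensemble Kalman inversion with non-smooth regularization.
arXiv:2603.21916, 2026.

\end{thebibliography}

\end{document}
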